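# How Many Questions per Label? The Minimax Budget of Active Labeling in Classification

Claude

*Autonomous unpublished manuscript*

A label among $m$ classes can be identified with $\lceil\log_2 m\rceil$ yes/no questions. Active labeling tries to learn from fewer, and Cabannes (2022) leaves open how to beat this baseline when outputs are discrete. We determine how far it can be beaten. To learn a class of graph dimension $D$ up to excess risk $\varepsilon$, with at most $b$ questions per label, the minimax number of questions is, up to universal constants,
$$\frac{D}{\varepsilon^2}+\frac{D\log m}{\varepsilon}\cdot\frac{b}{\log(1+\varepsilon b2^b)}.$$
In the worst case, streaming strategies gain nothing over the baseline. Each further question allowed per label then halves the overhead, until the budget approaches $D/\varepsilon^2+D\log(m)/\varepsilon$. The lower bound covers all adaptive strategies with unlimited unlabeled data. It is attained by random questions chosen without looking at the inputs or the class.

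## 1 Introduction

In active labeling (Cabannes et al., 2022; Cabannes, 2022, Part IV), inputs are free and the learner pays for each question of the form "does $Y_i$ belong to $S$?". Those works show that one question suffices to form an unbiased stochastic gradient. For median regression, this improves on identifying labels first and learning afterwards.

For classification, identification costs only $\log_2 m$ questions per label, and the same comparison is left open. The thesis suggests two ways forward: gradient estimates with smaller variance, and questioning the same label several times. In this paper, we settle the worst-case value of both, and of every other strategy.

Our contributions are the following.

1. In Section 2, we state the minimax budget as a function of the dimension, the number of classes, the accuracy and the number of questions per label. No logarithmic gap remains.
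2. In Section 3, we give the lower bound. Its main tool compares what an answer reveals about the distribution of a label with what it reveals about a second, independent label.
3. In Section 4, we match the bound by hashing labels at random, at several resolutions.

We discuss consequences and limitations in Section 5. Complete proofs are in the appendix.

**Related work.** Yes/no annotation was studied empirically by Hu et al. (2019), and risk estimation from random subsets by Su et al. (2026). Arnal et al. (2024) use entropy coding to find the mode of a single distribution, and list the version with inputs among its variants. Erez et al. (2024) treat agnostic learning with one singleton question per label. Closest to our setting, Hutton et al. (2026) treat realizable learning with one subset question on each arriving example.

For our problem, these works and classical theory leave the budget between $D/\varepsilon^2$, which holds even for active learning with full labels (Beygelzimer et al., 2009), and the baseline $D\log(m)/\varepsilon^2$. The results of Hutton et al. (2026) add a lower bound of order $D\log(m)/\varepsilon$ for learners that can neither skip nor revisit examples. We are not aware of an earlier bound in which $\log m$ is shown to multiply $\varepsilon^{-2}$, or of one that quantifies the role of $b$.

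Several of our tools come from elsewhere. Gains of order $2^b$ are known in distribution estimation under communication constraints (Han et al., 2018), where Acharya et al. (2021) use hashing estimators. Shrinking the label space by multiplicative weights is due to Cohen et al. (2025). Combined with dichotomic search, their method would give our upper bound for $b=\infty$ up to factors polylogarithmic in $D/\varepsilon$. For small $\varepsilon$, such factors exceed the $\log m$ at stake here. Cascades of shrinking lists appear in Hanneke et al. (2026). In the lower bound, we simulate a revisited sample with fresh ones, in the spirit of Steinhardt et al. (2016). We also play two information inequalities against each other, as in the dependence balance bounds of Hekstra and Willems (1989).

## 2 The annotation budget

In this section, we define the quantity of interest and state its value. Logarithms are natural, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

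Let $\mathcal Y=[m]$ and let $\mathcal F\subset\mathcal Y^{\mathcal X}$ be a class of functions. We take $\mathcal X$ and $\mathcal F$ countable to avoid measurability issues. For a distribution $\rho$ on $\mathcal X\times\mathcal Y$, the risk is $\mathcal R(f)=\mathbb P(f(X)\ne Y)$. The *graph dimension* of $\mathcal F$ (Natarajan, 1989) is the VC dimension of the family of graphs $\Gamma_f=\{(x,f(x)):x\in\mathcal X\}$.

**Definition 1 (Strategy and budget).** Let $(X_i,Y_i)_{i\ge1}$ be independent with law $\rho$. A strategy of *budget* $T$ and *depth* $b\in\{1,2,\dots,\infty\}$ sees all the inputs and may randomize. It observes at most $T$ answers $\mathbf 1_{Y_{i_t}\in S_t}$, choosing the index $i_t$ and the set $S_t\subset\mathcal Y$ adaptively, and using no index more than $b$ times. It then outputs any function $\hat f:\mathcal X\to\mathcal Y$.

We denote by $T_b(\varepsilon,D,m)$ the least $T$ such that every class of graph dimension at most $D$ admits a strategy of budget $T$ and depth $b$ with
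$$\mathbb E\,\mathcal R(\hat f)-\inf_{f\in\mathcal F}\mathcal R(f)\le\varepsilon\qquad\text{for all }\rho .$$

Depth one contains the streaming variant of Cabannes (2022), and infinite depth is the variant with resampling.

**Example 1 (Dichotomic baseline).** With full labels, the worst-case sample complexity is of order $D/\varepsilon^2$, and empirical risk minimization attains it. Identifying each of those labels costs a budget of order $D\log(m)/\varepsilon^2$.

Our result is expressed through the function
$$\psi_b(\varepsilon)=\frac{b}{\varepsilon\log(1+\varepsilon b2^b)},\qquad \psi_\infty(\varepsilon)=\frac1\varepsilon .$$

**Theorem 1 (Minimax budget).** *For all $m\ge2$, $D\ge9$, $\varepsilon\in(0,1/20]$ and $b\in\{1,2,\dots,\infty\}$,*
$$T_b(\varepsilon,D,m)\asymp \frac{D}{\varepsilon^2}+D\log(m)\,\psi_b(\varepsilon). \tag{1}$$

Theorem 1 combines Theorems 2 and 3 below. Its main regimes are the following.

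| Depth | Order of the budget |
|---|---|
| $b=1$ | $D\log(m)/\varepsilon^2$ |
| $b2^b\le1/\varepsilon$ | $(1+2^{-b}\log m)\,D/\varepsilon^2$ |
| $b\ge2\log_2(1/\varepsilon)$ | $D/\varepsilon^2+D\log(m)/\varepsilon$ |

## 3 Lower bound

In this section, we build the problems on which no strategy improves on (1).

**Theorem 2 (Lower bound).** *In the setting of Theorem 1, there are a finite set $\mathcal X$ and a class $\mathcal F$ of graph dimension at most $D$ with the following property. Every strategy of depth $b$ and budget at most $c\,(D/\varepsilon^2+D\log(m)\psi_b(\varepsilon))$ has expected excess risk larger than $\varepsilon$ for some $\rho$. This $\rho$ has uniform inputs, and $\mathcal F$ contains a Bayes classifier for it.*

### 3.1 Hiding a classifier among many modes

With unlimited inputs, a learner can question arbitrarily many labels at the same $x$. We therefore give each conditional distribution many modes, only one of which comes from the hidden classifier.

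Fix integers $K,r\ge1$ and $q\ge2$, and a number $\theta\in(0,1]$, such that
$$\text{either }\theta=1,\qquad\text{or }q=2\text{ and }\theta\le1/2. \tag{2}$$
Let $\mathcal Y=[K]\times[q]$, $m=Kq$ and $\mathcal X=[rm^2]$. A *table* is an array $a\in[q]^{\mathcal X\times[K]}$. Its row $a_x$ defines the $K$ *modes*
$$\mathcal M_a(x)=\{(j,a_{x,j}):j\in[K]\}.$$
Let $\nu_{a,x}$ be uniform on $\mathcal M_a(x)$, and let $u$ be uniform on $\mathcal Y$. Under the distribution $\rho_a$, the input is uniform and the label at $x$ has law
$$\mu_{a,x}=\theta\,\nu_{a,x}+(1-\theta)\,u .$$
The Bayes classifiers are the functions that pick a mode at every input. The excess risk of $\hat f$ over them is
$$\frac{\theta}{K}\,\mathbb P_X\big(\hat f(X)\notin\mathcal M_a(X)\big). \tag{3}$$

We study a strategy in a *reference experiment* that involves no class. Draw a table $A$ uniformly. Given $A$, draw $F(x)\sim\nu_{A,x}$ independently for each $x$, so that $F$ is uniform on $\mathcal Y^{\mathcal X}$. Independently of $F$ given $A$, run the strategy on $\rho_A$. Its *transcript* $\Pi$ consists of the inputs, the random seed and the answers.

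### 3.2 Information carried by the answers

We write $I$ for mutual information. The first lemma is a standard form of Shearer's inequality (Chung et al., 1986).

**Lemma 1 (Only a fraction of the table matters).** *If $\Pi$ and $F$ are independent given $A$, then $I(F;\Pi)\le I(A;\Pi)/K$.*

The second lemma goes in the opposite direction. It holds for every law of the table, so it applies to any posterior that a learner may reach.

**Lemma 2 (Quadratic leakage).** *Let $A$ have an arbitrary law. Fix an input $x$ and a partition of $\mathcal Y$ into at most three cells. Given $A$, draw $Y\sim\mu_{A,x}$ and $Y'\sim\nu_{A,x}$ independently, and let $Z$ and $Z'$ be their cells. Then*
$$I(A;Z)^2\le100\,\theta^2\,I(Z';Z).$$

Together they limit the speed at which the table can be read.

**Lemma 3 (Information per question).** *In the reference experiment, every strategy of budget $T$ and depth $b$ satisfies, for every integer $0\le d\le b$,*
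$$I(A;\Pi)\le T\left(\frac{100\,\theta^2}{K}(2^d-1)+2\Big(1-\frac db\Big)\right).$$

### 3.3 A small class that looks like all functions

As a function of the hidden classifier, the likelihood of a transcript is a product over inputs. A random class of low dimension passes all tests of this form.

**Lemma 4 (Pseudo-random class).** *There is a universal $m_0$ such that, for $m\ge m_0$, there exists a family $\mathcal F=(f_l)_{l\le N}$ of graph dimension at most $3r+6$ with the following property. For all functions $\lambda_x:\mathcal Y\to\mathbb R_+$, the product $\Lambda(f)=\prod_x\lambda_x(f(x))$ satisfies*
$$\frac1N\sum_{l=1}^N\Lambda(f_l)\ \ge\ \frac{1}{|\mathcal Y^{\mathcal X}|}\sum_{f\in\mathcal Y^{\mathcal X}}\min\big(\Lambda(f),m^{r/2}\big)-0.01 .$$

**Proposition 5 (Learning requires information).** *Let $m\ge m_0$, with $m_0$ large enough, and let $\mathcal F$ be given by Lemma 4. Suppose that a strategy satisfies $I(A;\Pi)\le Kr\log(m)/100$ in the reference experiment. Then its expected excess risk is at least $\theta/(3K)$ on some $\rho_a$ that has a Bayes classifier in $\mathcal F$.*

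*Sketch for Theorem 2, details in Appendix B.* Consider $b=1$, $\theta=1$, $K\asymp1/\varepsilon$ and $r\asymp D$. Let $\iota$ be the average information that an answer carries about $A$. Its average information about $F$ is at least of order $\iota^2$ by Lemma 2, and at most $\iota/K$ by Lemma 1. Hence $\iota\le C/K$. Proposition 5 requires a total of order $KD\log m$, which takes of order $K^2D\log m$ questions.

## 4 A matching passive strategy

In this section, we attain (1) with questions whose sets are drawn in advance. The basic operation is the following.

> **Algorithm 1 (Probe of depth $d$).** Set $s=1/(d2^d)$ and take a new example $(X,Y)$.
> 1. Draw $h:\mathcal Y\to\{0,1,\dots,2^{d-1}\}$ with independent values, each nonzero value having probability $s$.
> 2. Ask whether $h(Y)\ne0$.
> 3. If so, identify $h(Y)$ with $d-1$ more questions.
>
> Return $(X,h,h(Y))$.

The third step has probability $1/(2d)$. A probe therefore costs fewer than $3/2$ questions on average, whatever its depth.

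**Theorem 3 (Upper bound).** *Let $m\ge2$, $D\ge1$, $\varepsilon\in(0,1/2]$ and $b\in\{1,2,\dots,\infty\}$. There is a sequence of probes of depth at most $b$, depending only on $(\varepsilon,D,m,b)$ and stopped after $C(D/\varepsilon^2+D\log(m)\psi_b(\varepsilon))$ questions, with the following property. For every class $\mathcal F$ of graph dimension at most $D$, the answers and finitely many unlabeled inputs determine an $\hat f\in\mathcal F$ whose expected excess risk is at most $\varepsilon$ for all $\rho$.*

To describe how the answers are used, call a set $L\subset\mathcal X\times\mathcal Y$ a *list*. Its *width* is the largest size of a section $L(x)=\{y:(x,y)\in L\}$. The accuracy of $f$ within $L$ is
$$\alpha(f;L)=\rho(\Gamma_f\cap L).$$
It is additive in $L$, and $\alpha(f;\mathcal X\times\mathcal Y)=1-\mathcal R(f)$.

**Proposition 6 (Peeling).** *Let $L$ be a known list of width at most $k$, and let $\eta\in(0,1/2]$. There is a number of probes of depth $d$, depending only on $(k,d,\eta,D)$ and at most*
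$$CD\left((\log k+d)\,\psi_d(\eta)+\frac{d\log(1/\eta)}{\eta}\right),$$
*from which, with unlabeled inputs, one can compute a list $L'\subset L$ of width at most $d2^{d+1}$ and estimates $\hat\alpha(f)$ such that*
$$\mathbb E\sup_{f\in\mathcal F}\big|\hat\alpha(f)-\alpha(f;L\setminus L')\big|\le C\eta .$$

*Sketch for Theorem 3, details in Appendix C.* Apply Proposition 6 at decreasing depths, starting from $L=\mathcal X\times\mathcal Y$. Only the first stage involves $\log m$. Afterwards $\log k$ is of order $d$, and the factor $2^{-d}$ in $\psi_d$ makes the costs summable. Adding the estimates of the successive layers gives a uniform estimate of the risk.

## 5 Discussion

**Streaming gradients.** A stochastic gradient method that asks one question about each new label has depth one. This remains true with biased gradients, importance sampling or min-max choices of questions. By Theorem 2, none of these refinements improves the worst-case guarantee of Example 1 by more than a constant, even when the model is well specified.

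**The value of resampling.** With unlimited depth, the best possible gain over the baseline is of order $\min(\log m,1/\varepsilon)$. When $\varepsilon$ is small relative to $m$, a depth of $\log_2\log m\pm O(1)$ is necessary and sufficient to reach $D/\varepsilon^2$. At that depth a yes/no answer is worth a constant fraction of a full label.

**Limitations.** Theorem 1 concerns the worst class and the worst distribution. Adaptivity may still help for a given class or under a margin condition. The lower bound carries over to restricted families of sets, and to the Natarajan dimension, which never exceeds the graph dimension. The upper bound uses arbitrary sets, is proved only for the graph dimension, and does not address computation. We have not tried to weaken the condition $D\ge9$.

## 6 Conclusion

We have determined the minimax budget of active labeling for classification at every depth. In the worst case, choosing inputs and tailoring questions to the model save only constant factors, while each additional question allowed on a label halves the overhead. A natural next step is to find which restricted families of questions, such as those of a taxonomy, preserve this gain.

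# Appendix

## A Preliminaries

**The function $\psi_b$.** Let $\varepsilon\le1/2$ and $b^*=\lceil2\log_2(1/\varepsilon)\rceil$. For finite $b$, the bounds $z/(1+z)\le\log(1+z)\le z$ give
$$2^{-b}\varepsilon^{-2}\le\psi_b(\varepsilon)\le2^{-b}\varepsilon^{-2}+b/\varepsilon. \tag{4}$$
We always have $1+\varepsilon b2^b\le4^b$, and $\varepsilon2^b\ge2^{b/2}$ when $b\ge b^*$. Hence
$$\psi_b(\varepsilon)\ge\frac1{2\varepsilon}\ \text{ for all }b,\qquad \psi_b(\varepsilon)\le\frac3\varepsilon\ \text{ for }b\ge b^*. \tag{5}$$
It follows that, for all $b\le\infty$,
$$\psi_b(\varepsilon)\le2^{-b}\varepsilon^{-2}+C\log(1/\varepsilon)/\varepsilon\le C\varepsilon^{-2}. \tag{6}$$
Finally, $\psi_b$ is decreasing, and concavity of the logarithm gives $\psi_b(\varepsilon/\lambda)\le\lambda^2\psi_b(\varepsilon)$ for $\lambda\ge1$.

**Empirical processes.** We use three facts about a countable family of sets of VC dimension at most $D$, where $D\ge1$. For (F1) and (F3), see Devroye and Lugosi (2001). Fact (F2) is due to Haussler (1995).

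- **(F1)** The family has at most $(en/D)^D$ traces on $n\ge D$ points.
- **(F2)** For every probability $Q$ and $\eta\in(0,1]$, some subfamily of size at most $(C/\eta)^D$ is an $\eta$-cover for the distance $Q(\cdot\,\triangle\,\cdot)$.
- **(F3)** The empirical measure $Q_n$ of $n$ draws from $Q$ satisfies $\mathbb E\sup|Q_n-Q|\le C\sqrt{D/n}$ over the family. The same holds over its pairwise symmetric differences, which have VC dimension at most $CD$.

We also use Corollary 5.1 of Chernozhukov et al. (2014).

- **(F4)** Consider countably many functions bounded by $U$, with second moments at most $\sigma^2\le U^2$. Suppose that, for all finitely supported $Q$ and all $\delta\in(0,1]$, they have an $L^2(Q)$-cover of radius $\delta U$ and size at most $(\kappa/\delta)^v$, where $\kappa\ge e$ and $v\ge1$. Set $V=v\log(\kappa U/\sigma)$. Then the expected uniform deviation between empirical means over $n$ samples and true means is at most $C(\sigma\sqrt{V/n}+UV/n)$.

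## B Proofs for the lower bound

### B.1 Proof of Lemma 1

Write $F(x)=(J_x,A_{x,J_x})$. The vector $J$ is uniform and independent of $(A,\Pi)$, so
$$I(F;\Pi)=I\big((A_{x,J_x})_x;\Pi\mid J\big).$$
Order the entries of $A$ lexicographically, and let $\iota_{x,j}$ be the information between $A_{x,j}$ and $\Pi$ given all earlier entries. By the chain rule, $\sum_{x,j}\iota_{x,j}=I(A;\Pi)$.

The entries are independent, so conditioning on only some of the earlier entries can only decrease this information. The chain rule for each fixed $J$ then gives
$$I(F;\Pi)\le\mathbb E\sum_x\iota_{x,J_x}=\frac{I(A;\Pi)}{K}.\qquad\square$$

### B.2 Proof of Lemma 2

For a cell $E$, set
$$w=\mathbb E\,\mu_{A,x}(E),\qquad w'=\mathbb E\,\nu_{A,x}(E),\qquad v=\operatorname{Var}\nu_{A,x}(E),\qquad t=\frac{\theta v}{ww'} .$$
Cells with $w'=0$ have deterministic mass and contribute nothing to $I(A;Z)$. We omit them from the sums over $E$.

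*Lower bound on $I(Z';Z)$.* Let $\phi(z)=z\log z-z+1\ge0$. Mutual information is the integral of $\phi$ of the likelihood ratio against the product of the marginals. On the diagonal,
$$\mathbb P(Z=Z'=E)=ww'+\theta v=ww'(1+t).$$
Moreover $\phi(e^y)=\int_0^y ze^z\,dz\ge y^2/2$ for $y\ge0$. Keeping only the diagonal terms gives
$$I(Z';Z)\ge\frac12\sum_E ww'\log^2(1+t). \tag{7}$$

*Upper bound on $I(A;Z)$.* Jensen's inequality, under the law of $A$ tilted by $\mu_{A,x}(E)/w$, gives
$$I(A;Z)=\sum_E\mathbb E\Big[\mu_{A,x}(E)\log\frac{\mu_{A,x}(E)}{w}\Big]\le\sum_E w\log\Big(1+\frac{\theta^2v}{w^2}\Big).$$
We claim that each term on the right is at most $4\theta\sqrt{ww'}\log(1+t)$.

If $\theta=1$, then $w=w'$ and the term equals $\sqrt{ww'}\log(1+t)$. Otherwise, (2) gives $\nu_{A,x}(E)\le2u(E)\le4w$. Then $w'\le4w$ and $v\le4ww'$, so $t\le2$ and hence $t\le2\log(1+t)$. The term is at most
$$\frac{\theta^2v}{w}=\theta w't\le4\theta\sqrt{ww'}\log(1+t).$$

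Cauchy–Schwarz over at most three cells and (7) now give $I(A;Z)^2\le16\cdot3\cdot2\,\theta^2I(Z';Z)$. $\square$

### B.3 Proof of Lemma 3

At any time, the past answers confine each label $Y_i$ to a cell $E_i\subset\mathcal Y$. Given $A$ and the past, the labels are independent with laws $\mu_{A,X_i}(\cdot\mid E_i)$.

Call a question *early* if it is among the first $d$ asked about its label, and *late* otherwise. A label that receives $n\le b$ questions receives $(n-d)_+\le n(1-d/b)$ late ones. There are thus at most $T(1-d/b)$ late questions.

**Simulation.** We generate the answers in a way that reveals more. Consider an early question $S$ on label $i$. Draw fresh labels from $\mu_{A,X_i}$ until one falls in $E_i$, and answer according to that label. For each *draw*, reveal which of the sets
$$E_i\cap S,\qquad E_i\setminus S,\qquad \mathcal Y\setminus E_i$$
contains it. For a late question, reveal only a Bernoulli answer with parameter $\mu_{A,X_i}(S\mid E_i)$.

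This leaves the joint law of $(A,F,\Pi)$ unchanged. Let $\Pi_n'$ consist of the inputs, the seed and the first $n$ revealed symbols, padded with constants after the end.

**Number of draws.** If label $i$ receives a $(j+1)$-th question, let $G_{i,j}=1/\mu_{A,X_i}(E_i)$, with $E_i$ taken just before that question. Otherwise let $G_{i,j}=0$. The expected number of draws is $\sum_i\sum_{j<d}\mathbb E\,G_{i,j}$.

A question splits $E_i$ in two parts, and selects each with probability proportional to its mass. Given $A$ and the past, it therefore at most doubles $1/\mu_{A,X_i}(E_i)$ in expectation. Hence $\mathbb E\,G_{i,j+1}\le2\,\mathbb E\,G_{i,j}$. Since $\sum_iG_{i,0}\le T$, the expected number of draws is at most $(2^d-1)T$.

**Balance of information.** Lemma 1 applied to $\Pi_n'$ gives
$$I(A;\Pi_n')\le2I(A;\Pi_n')-K\,I(F;\Pi_n').$$
Expand the right side by the chain rule. The inputs and the seed contribute nothing, being independent of $(A,F)$. For a given past, let $\iota$ and $\iota'$ be the information that the next symbol carries about $A$ and about $F$.

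If this symbol answers a late question, then $2\iota-K\iota'\le2\log2\le2$. If it comes from a draw at input $x$, apply Lemma 2 to the posterior law of $A$, with $Y'=F(x)$. This gives $\iota'\ge\iota^2/(100\theta^2)$, so
$$2\iota-K\iota'\le2\iota-\frac{K\iota^2}{100\,\theta^2}\le\frac{100\,\theta^2}{K}.$$
Summing and taking expectations bounds $I(A;\Pi_n')$ as in the statement, for every $n$. As $A$ takes finitely many values, martingale convergence gives $I(A;\Pi_n')\to I(A;\Pi_\infty')\ge I(A;\Pi)$. $\square$

### B.4 Proof of Lemma 4

Draw $N=m^{2r+3}$ functions independently and uniformly from $\mathcal Y^{\mathcal X}$. We use twice that $rm^{-r}\le1/m$.

*Dimension.* Suppose that the graphs shatter $t=3r+7$ points of $\mathcal X\times\mathcal Y$. These points have distinct inputs. There are also $t$ distinct indices $l_1,\dots,l_t$ such that the graph of $f_{l_j}$ contains all the points but the $j$-th. By a union bound, this event has probability at most
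$$(rm^3)^t\,N^t\,m^{-t(t-1)}=(rm^{-r})^t<1/2 .$$

*Product tests.* Identify a function with the indicator vector of its graph in $\mathbb R^{rm^3}$. For $z>0$, the set $\{f:\Lambda(f)>z\}$ is the trace of a half-space. To see this, replace the zeros of the $\lambda_x$ by small enough positive numbers and take logarithms. These sets therefore form a family of VC dimension at most $rm^3+1$.

By (F3) and Markov's inequality, with probability at least $1/2$, the empirical and uniform measures of all these sets differ by at most $C\sqrt r\,m^{-r}$. Integrate over $z\in(0,m^{r/2})$. The two means of $\min(\Lambda,m^{r/2})$ then differ by at most $C\sqrt{rm^{-r}}\le C/\sqrt m$, which is below $0.01$ for $m\ge m_0$.

Both properties hold together with positive probability. $\square$

### B.5 Proof of Proposition 5

We work in the reference experiment. Draw an independent uniform input $X_0$, and set
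$$W=\mathbf 1_{\hat f(X_0)\in\mathcal M_A(X_0)},\qquad \Pi^+=(\Pi,X_0,W).$$

**The strategy fails on a uniform table.** If $A_x$ and $\Pi$ were independent, $\hat f(x)$ would be a mode with probability $1/q\le1/2$. The rows of $A$ are independent, so $\sum_xI(A_x;\Pi)\le I(A;\Pi)\le rm^2/200$. The inequalities of Pinsker and Jensen give
$$\mathbb P(W=1)\le\frac12+\frac1{rm^2}\sum_x\sqrt{\frac{I(A_x;\Pi)}2}\le0.55. \tag{8}$$

**The likelihood ratio is a product.** Let $\Lambda(f,\cdot)$ be the density of the law of $\Pi^+$ given $F=f$ with respect to its unconditional law. Fix the inputs, the seed and $X_0$. Under a table $a$, the probability of given answers and a given value of $W$ is $\prod_i\mu_{a,X_i}(E_i)$ times an indicator that depends on $a$ only through $a_{X_0}$. It thus has the form $\prod_xg_x(a_x)$. The pairs $(A_x,F(x))$ are independent across $x$, so
$$\Lambda(f,\Pi^+)=\prod_x\frac{\mathbb E[g_x(A_x)\mid F(x)=f(x)]}{\mathbb E[g_x(A_x)]},$$
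where the functions $g_x$ are held fixed in the expectations. Lemma 4 therefore applies for almost every value of $\Pi^+$.

**The likelihood ratio is rarely large.** By Lemma 1,
$$\mathbb E\log\Lambda(F,\Pi^+)=I(F;\Pi^+)\le\frac{I(A;\Pi)+\log2}{K}\le\frac{r\log m}{100}+\log2 .$$
The negative part of $\log\Lambda(F,\Pi^+)$ has mean at most $1/e$, because $-z\log z\le1/e$. Markov's inequality gives, for $m_0$ large enough,
$$\mathbb P\big(\Lambda(F,\Pi^+)>m^{r/2}\big)\le0.02+\frac{2(\log2+1/e)}{\log m}\le0.1 .$$
Let $G(\Pi^+)$ be the uniform average over $f\in\mathcal Y^{\mathcal X}$ of $\min(\Lambda(f,\Pi^+),m^{r/2})$. Since $F$ is uniform, we have $G\le1$ and $\mathbb E\,G\ge\mathbb P(\Lambda(F,\Pi^+)\le m^{r/2})\ge0.9$.

**Transfer to the class.** Lemma 4 and (8) yield
$$\frac1N\sum_l\mathbb P(W=0\mid F=f_l)=\mathbb E\Big[\mathbf 1_{W=0}\,\frac1N\sum_l\Lambda(f_l,\Pi^+)\Big]\ge\mathbb P(W=0)-\mathbb E[1-G]-0.01\ge0.34 .$$
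Given $F=f_l$, the function $f_l$ is a Bayes classifier for $\rho_A$. So some table $a$ has a Bayes classifier in $\mathcal F$ and satisfies $\mathbb P(W=0\mid A=a)\ge1/3$. We conclude with (3). $\square$

### B.6 Proof of Theorem 2

Consider a strategy whose expected excess risk is at most $\varepsilon$ on the distributions allowed in the theorem. We bound its budget $T$ from below for two classes. The theorem follows by keeping the class that gives the larger bound.

**The term $D/\varepsilon^2$.** This is the usual Assouad argument. Take $\mathcal X=[D]$, $\mathcal F=\{1,2\}^{\mathcal X}$ and labels in $\{1,2\}$, with
$$\mathbb P(Y=1\mid X=x)=\tfrac12+4\varepsilon\sigma_x,\qquad\sigma\in\{\pm1\}^D.$$
Reveal each questioned label completely. Flipping $\sigma_x$ changes the law of the transcript by a Kullback–Leibler divergence of at most $C\varepsilon^2$ times the expected number of labels revealed at $x$. Averaged over $x$ and $\sigma$, this is at most $C\varepsilon^2T/D$.

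If $T\le cD/\varepsilon^2$, the average total variation is at most $1/2$, by Pinsker's inequality. Then $\hat f(x)$ differs from the Bayes label with average probability at least $1/4$. Each such error costs at least $8\varepsilon$, a contradiction. Hence $T>cD/\varepsilon^2$.

By (6), this proves the theorem when $m<2m_0$. We now assume $m\ge2m_0$.

**Choice of parameters.** Let $r=\lfloor D/3\rfloor-2$, so that $3r+6\le D$ and $r\ge D/11$.

- If $m\varepsilon>1/4$, take $\theta=1$, $K=\lfloor1/(8\varepsilon)\rfloor$ and $q=\lfloor m/K\rfloor$.
- If $m\varepsilon\le1/4$, take $q=2$, $K=\lfloor m/2\rfloor$ and $\theta=4\varepsilon K$.

In both cases (2) holds, $m/2\le Kq\le m$, and $4\varepsilon\le\theta/K\le16\varepsilon$. We run the construction on $Kq$ of the labels. The others have probability zero, so asking about them or predicting them is useless.

Since $\theta/(3K)>\varepsilon$, Proposition 5 forces $I(A;\Pi)>Kr\log(Kq)/100$. Lemma 3 then gives, for every integer $0\le d\le b$,
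$$D\log m\le CT\left(\varepsilon^2(2^d-1)+\frac{1-d/b}{K}\right). \tag{9}$$

**The case $m\varepsilon>1/4$.** Here $1/K\le16\varepsilon$. For $b=\infty$, take $d=0$. For finite $b$, set $z=\varepsilon b2^b$.

- If $z\le1$, take $d=b$. Then $\varepsilon(2^d-1)+1-d/b\le z/b$.
- If $z>1$, take $d=\max(0,b-\lceil\log_2z\rceil)$. Then $\varepsilon(2^d-1)\le1/b$ and $1-d/b\le(1+\log_2z)/b$.

In every case the bracket in (9) is at most $C/\psi_b(\varepsilon)$, so $T\ge cD\log(m)\psi_b(\varepsilon)$.

**The case $m\varepsilon\le1/4$.** Taking $d=b$ in (9) gives $T\ge cD\log(m)2^{-b}\varepsilon^{-2}$, which is trivially true for $b=\infty$ as well. Since $\log m\le\log(1/\varepsilon)$, (6) gives
$$\log(m)\,\psi_b(\varepsilon)\le\log(m)\,2^{-b}\varepsilon^{-2}+C\varepsilon^{-2}.$$
After multiplication by $D$, each term on the right is covered by one of our two lower bounds. $\square$

## C Proofs for the upper bound

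In Sections C.1 to C.3, the depth $d$ is fixed, $s=1/(d2^d)\le1/2$, and $L$ is a known list of width at most $k$. For a law $P$ on inputs, $P^L$ denotes the law of $(X,Y')$, where $X\sim P$ and $Y'$ is uniform on $L(X)$. When $L(X)$ is empty, $Y'$ is an arbitrary fixed label.

### C.1 Estimating accuracies within a list

**Lemma 7 (Estimation from probes).** *Let $\bar\alpha=\sup_f\alpha(f;L)$ and $V=D(\log k+d)$. From $n$ probes one can compute estimates $\hat\alpha(f)$ with*
$$\mathbb E\sup_f|\hat\alpha(f)-\alpha(f;L)|\le C\left(\sqrt{\frac{d(\bar\alpha+s)V}{n}}+\frac{dV}{n}\right).$$

*Proof.* Let $\hat\alpha(f)$ be the empirical mean of
$$\xi_f=\frac{2d}{1-s}\,\mathbf 1_{(X,f(X))\in L}\,\mathbf 1_{h(Y)\ne0}\,\big(\mathbf 1_{h(f(X))=h(Y)}-s\big).$$
Fix $(X,Y)$ with $(X,f(X))\in L$. If $f(X)=Y$, then $\xi_f$ has mean $1$ and second moment $2d$. Otherwise $h(f(X))$ is independent of $h(Y)$, and $\xi_f$ has mean $0$ and second moment $2ds/(1-s)$. Hence
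$$\mathbb E\,\xi_f=\alpha(f;L),\qquad|\xi_f|\le U:=2d,\qquad\mathbb E\,\xi_f^2\le\sigma^2:=2d\bar\alpha+4ds ,$$
where $4\cdot2^{-d}\le\sigma^2\le U^2$.

The variables $\xi_f$ and $\xi_g$ differ only if $\Gamma_f\triangle\Gamma_g$ contains a point of $L$ with input $X$. So, for any law $Q$ of $(X,Y,h)$ with input marginal $P$,
$$\|\xi_f-\xi_g\|_{L^2(Q)}^2\le4U^2k\,P^L(\Gamma_f\triangle\Gamma_g).$$
By (F2), there are covers of radius $\delta U$ and size at most $(C\sqrt k/\delta)^{2D}$. We conclude with (F4), since $\log(C\sqrt k\,U/\sigma)\le C(\log k+d)$. $\square$

### C.2 Finding a shorter list

**Lemma 8 (List reduction from probes).** *Let $\tau\in[s,1/2]$. From unlabeled inputs and*
$$n=\big\lceil D\big(\log(k)\,\psi_d(\tau)+d\log(1/\tau)/\tau\big)\big\rceil$$
*probes, one can compute $L'\subset L$ of width at most $2/s$ such that $\mathbb E\sup_f\alpha(f;L\setminus L')\le C\tau$.*

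*Proof.* **Reduction to a finite class.** Let $P$ be the input marginal of $\rho$. Use unlabeled inputs to draw $\lceil Dk^2/\tau^2\rceil$ points from $P^L$. Keep one function of $\mathcal F$ for each trace of the graphs on these points. By (F1), the resulting class $\mathcal F_0$ satisfies $\log|\mathcal F_0|\le CD\log(k/\tau)$.

Let $f_0$ be the representative of $f$. Every set $E$ satisfies $\rho(E\cap L)\le kP^L(E)$, so (F3) gives
$$\mathbb E\sup_f\rho\big((\Gamma_f\triangle\Gamma_{f_0})\cap L\big)\le C\tau .$$
We now condition on $\mathcal F_0$. For the analysis only, (F2) provides a $\tau$-cover $\mathcal G\subset\mathcal F_0$ of its graphs under $\rho$, with $\log|\mathcal G|\le CD\log(1/\tau)$. It suffices to show that $\mathbb E\max_{f\in\mathcal G}\alpha(f;L\setminus L')\le C\tau$.

**Multiplicative weights.** Set $\beta=\tau/s\ge1$ and $w_1(f)=1$ for $f\in\mathcal F_0$. At step $t$, let $p_t$ be the normalized weights, and define
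$$H_t=\big\{(x,y):p_t(\{f:f(x)=y\})\ge s\big\}.$$
This list has width at most $1/s$. From the $t$-th probe, compute
$$Z_t(f)=\mathbf 1_{(X_t,f(X_t))\in L\setminus H_t}\,\mathbf 1_{h_t(f(X_t))=h_t(Y_t)\ne0},\qquad w_{t+1}(f)=w_t(f)\big(1+\beta Z_t(f)\big).$$
Let $L'$ consist of the points of $L$ that lie in at least half of $H_1,\dots,H_n$. Its width is at most $2/s$.

Let $z_t(f)$ be the conditional mean of $Z_t(f)$ given the earlier probes. Counting only the event $f(X_t)=Y_t$ gives $z_t(f)\ge\alpha(f;L\setminus H_t)/(2d)$. A point of $L\setminus L'$ lies outside more than half of the $H_t$, so
$$\alpha(f;L\setminus L')\le\frac2n\sum_t\alpha(f;L\setminus H_t)\le\frac{4d}{n}\sum_tz_t(f). \tag{10}$$

**Growth of the total weight.** Fix the past and $(X_t,Y_t)$. The functions with $f(X_t)=Y_t$ can have $Z_t(f)=1$ only if their total weight under $p_t$ is below $s$, and then do so with probability $1/(2d)$. Each other function has $Z_t(f)=1$ with probability at most $s/(2d)$. Hence $\sum_fp_t(f)Z_t(f)$ has conditional mean at most $s/d$.

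The logarithm of the total weight therefore increases by at most $\beta s/d=\tau/d$ per step in expectation. Comparing each weight with the total gives
$$\mathbb E\max_{f\in\mathcal F_0}\sum_tZ_t(f)\le\frac{\log|\mathcal F_0|+n\tau/d}{\log(1+\beta)}. \tag{11}$$

**Conclusion.** A Bernoulli variable $Z$ with mean $z$ satisfies $\mathbb E\,e^{-Z}\le e^{-z/2}$. So $\exp\sum_t(z_t(f)/2-Z_t(f))$ has mean at most one, and Jensen's inequality gives
$$\mathbb E\max_{f\in\mathcal G}\sum_t\big(z_t(f)/2-Z_t(f)\big)\le\log|\mathcal G| .$$
Combining this with (10) and (11),
$$\mathbb E\max_{f\in\mathcal G}\alpha(f;L\setminus L')\le\frac{8d\log|\mathcal G|}{n}+\frac{8d\log|\mathcal F_0|}{n\log(1+\beta)}+\frac{8\tau}{\log2}.$$
Finally, $d/\log(1+\beta)=\tau\psi_d(\tau)\le d/\log2$. Our choice of $n$ makes each of the three terms at most $C\tau$. $\square$

### C.3 Proof of Proposition 6

Apply Lemma 8 with $\tau=\max(\eta,s)$. The list $L'$ has width at most $2/s=d2^{d+1}$. The cost is within the stated bound, because $\psi_d(\tau)$ and $\log(1/\tau)/\tau$ decrease with $\tau$.

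If $\eta\ge s$, take $\hat\alpha=0$.

If $\eta<s$, apply Lemma 7 to $L\setminus L'$ with $\lceil V2^{-d}\eta^{-2}\rceil$ new probes. By (4), this number is also within the stated bound. Lemma 8 gives $\mathbb E\,\bar\alpha\le Cs$ for this list, and $ds=2^{-d}$. By Jensen's inequality, the expected error is at most
$$C\big(\eta+d2^d\eta^2\big)=C(\eta+\eta^2/s)\le2C\eta .\qquad\square$$

### C.4 Proof of Theorem 3

Let $b_0=\min(b,b^*)$, so that $\psi_{b_0}(\varepsilon)\le6\,\psi_b(\varepsilon)$ by (5). Run the following stages on fresh examples.

1. Apply Proposition 6 to $\mathcal X\times\mathcal Y$ with $k=m$, $d=b_0$ and $\eta=\varepsilon$.
2. For $d=b_0-1,\dots,1$, apply it to the current list with $k=(d+1)2^{d+2}$ and $\eta=\varepsilon/d^2$.
3. The last list has width at most $4$. Apply Lemma 7 to it with $d=1$ and $\lceil D/\varepsilon^2\rceil$ probes.

The depths and numbers of probes depend only on $(\varepsilon,D,m,b)$. The class and the lists are used only to process the answers.

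**Error.** The layers removed at the successive stages, together with the last list, partition $\mathcal X\times\mathcal Y$. The sum $\hat\alpha$ of their estimates therefore satisfies
$$\mathbb E\sup_f\big|\hat\alpha(f)-(1-\mathcal R(f))\big|\le C\varepsilon\Big(2+\sum_{d\ge1}d^{-2}\Big)\le C\varepsilon .$$
The function $\hat\alpha$ takes finitely many values on $\mathcal F$. Any maximizer has expected excess risk at most $C\varepsilon$.

**Number of probes.** By (4), $d\,\psi_d(\varepsilon/d^2)\le d^52^{-d}\varepsilon^{-2}+d^4/\varepsilon$. The total number $n$ of probes is thus at most
$$CD\left(\log(m)\,\psi_{b_0}(\varepsilon)+\frac1{\varepsilon^2}+\sum_{d\le b_0}\Big(\frac{d^52^{-d}}{\varepsilon^2}+\frac{d^4+d^3\log(d^2/\varepsilon)}{\varepsilon}\Big)\right).$$
Since $b_0\le C\log(1/\varepsilon)$, the sum is at most $C\varepsilon^{-2}+C\log^5(1/\varepsilon)/\varepsilon\le C\varepsilon^{-2}$. Hence $n\le C(D/\varepsilon^2+D\log(m)\psi_b(\varepsilon))$.

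**Number of questions.** The costs of the probes are independent, with means at most $3/2$ and variances at most $b_0/2$. Also $n\ge\varepsilon^{-2}$. By Chebyshev's inequality, the total cost exceeds $2n$ with probability at most $2b_0/n\le C\varepsilon$. On that event, we stop after $2n$ questions and output any function of $\mathcal F$, which adds at most $C\varepsilon$ to the expected excess risk.

Running the procedure with $\varepsilon/C$ in place of $\varepsilon$ gives excess risk at most $\varepsilon$, and multiplies the budget by at most a constant. $\square$
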